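# High Multiplicity Scheduling with Metric Switching Costs for many Products: the Optimal Cost up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single machine must meet constant demand for $n$ products without backlog. It pays linear holding costs, and it pays $s_{i,j}$ for every switch from product $i$ to product $j$. Gabay, Grigoriev, Kreuzen and Oosterwijk defined Continuous, Discrete and Fixed variants of this problem and solved cases with one and two products.

We treat any number of products at any feasible load, for positive switching costs that satisfy the triangle inequality. In all three variants we determine the optimal average cost up to an absolute constant factor. This gives constant-factor approximations for symmetric switching costs. For asymmetric costs the ratio is $O(\sqrt\alpha)$, where $\alpha$ is an approximation ratio for directed orienteering. The optimal cost is approximated in polynomial time. The schedule itself is written out in pseudo-polynomial time, with a further polynomial dependence on the common denominator of the loads in the Discrete and Fixed variants.

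## 1 Introduction

Cyclic lot sizing has a very short input and may have a very long optimal schedule. Gabay et al. [8] showed that the problem is strongly NP-hard. They solved it for one product, and for two products in continuous time. This leaves the general questions: what does an optimal schedule for $n$ products cost, and how can one come close to it?

Two effects have to be handled together. Products that are made at very different frequencies can share switches. In addition, a long run of one product forces the others to build up stock beforehand, and at full load there is no spare capacity for this.

We show that, under the triangle inequality, the two effects separate up to a constant factor. The Continuous optimum is of the order of a routing term that ignores capacity plus an explicit blocking term (Theorem 1). The Fixed and Discrete variants each add one more term (Theorems 2 and 3). The comparison is with all cyclic schedules, and the constants depend neither on $n$, nor on the load, nor on the other data.

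The routing term can be approximated by orienteering. This gives a constant ratio for symmetric costs and $O(\sqrt{\log n})$ for asymmetric costs. With the directed orienteering algorithm of the recent preprint [17], the asymmetric ratio is constant too. Our constants are large and have not been optimized. Schedules are listed explicitly, so only the cost estimate takes time polynomial in the binary input size.

**Related Work.** Brauner et al. [5] set up the complexity framework for high multiplicity scheduling. The closest work is that of Grigoriev, Kreuzen and Oosterwijk [9], who continue [8] with structural results and two approximation algorithms that return schedules of polynomial length. We know of no earlier ratio for general $n$ that is independent of the numerical data. Dobson [7] gives a Lagrangian relaxation and a heuristic for a model that also has setup times, which we do not treat. Anily and Federgruen [1] and Bosman et al. [3] study related periodic routing problems in which deliveries do not compete for a machine.

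Several of our tools are borrowed. The blocking term and the cutting of tours follow the radial bound and tour partitioning of Haimovich and Rinnooy Kan [10]. The lower bound is in the spirit of work decomposition in polling systems [4], and Lemma 2 is a Frank–Wolfe iteration. The construction uses drift-plus-penalty control [13], Spencer's hyperbolic cosine potential [15], and a barrier and averaging argument in the style of Batson, Spielman and Srivastava [2]. Lemma 5 is a form of Knuth's two-way rounding [11].

## 2 The Model and Basic Properties

Let $J=\{1,\dots,n\}$ with $n\ge2$. Product $i$ has maximum production rate $p_i$, demand rate $d_i$ and holding cost $h_i$. These numbers and the switching costs $s_{i,j}$, $i\ne j$, are positive integers, and $B$ is the largest of them. We put $s_{i,i}=0$ and assume throughout that $s_{i,k}\le s_{i,j}+s_{j,k}$. Symmetry is not assumed.

A cyclic schedule of length $C$ is a finite sequence of *phases*. In a phase, the machine is set up for one product $i$ and makes it at a constant rate in $[0,p_i]$. Every stock $q_i(t)$ must be nonnegative and have period $C$. The *cost* of the schedule is its switching and holding cost per unit of time. The variants are as follows.

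- In the **Continuous** case, phases have arbitrary lengths.
- In the **Discrete** case, every phase is a *slot* of length 1.
- In the **Fixed** case, the rate in each slot must moreover be $0$ or $p_i$.

By periodicity, charging stock at the ends of slots is the same as charging it continuously. We write $\mathrm{OPT}_C\le \mathrm{OPT}_D\le \mathrm{OPT}_F$ for the infima of the cost. All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

One unit of *work* on product $i$ is $p_i$ items. Define
$$\rho_i=d_i/p_i,\qquad w_i=h_ip_i,\qquad a_i=h_id_i=w_i\rho_i,\qquad W=\sum_{i\in J} a_i .$$
We call $\rho_i$ the *load* of $i$. An instance is feasible exactly when $\sum_{i\in J}\rho_i\le1$ [8], which we assume. Let $L$ be the least common denominator of the loads. The length of every Fixed schedule is a multiple of $L$.

Unused capacity counts as work on a dummy product $0$, with $\rho_0=1-\sum_{i\in J}\rho_i$ and $w_0=0$. Put $J_0=J\cup\{0\}$. If $\rho_0=0$, the dummy and all its terms are omitted. For a vector $b$ and a set $X$, we write $b(X)=\sum_{i\in X}b_i$.

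**The routing term.** Fix a *depot* $r\in J$ and let $D_i=s_{r,i}+s_{i,r}$. A *tour* $g$ is a cycle through $r$ and at least one other product. Its switching cost $c_g$ is at least $D_i$ for each $i\in g$. A *plan* $x$ gives each tour a rate $x_g\ge0$, such that every frequency $f_i=\sum_{g\ni i}x_g$ is positive. Set
$$c(x)=\sum_g x_gc_g,\qquad H(x)=\sum_{i\in J\setminus r}\frac{a_i}{f_i},\qquad U_r=\inf_x\,\bigl(c(x)+H(x)\bigr).$$

**The blocking term.** For $\xi\ge0$ let $I_\xi=\{i\in J_0:w_i\le\xi\}$ and $\sigma(\xi)=\rho(I_\xi)$. Define
$$\beta_i=\left(W+\int_{\min(w_i,W)}^{W}\frac{d\xi}{\sigma(\xi)}\right)^{1/2},\qquad R_r=\sum_{i\in J}\rho_i\beta_i\sqrt{D_i}.$$
Integrals against $1/\sigma$ always run over the range where $\sigma>0$. Informally, a run of length $\ell$ on product $i$ causes holding costs of about $\beta_i^2\ell^2$. Balancing this against a round trip of cost $D_i$ gives a price of $\beta_i\sqrt{D_i}$ per unit of work.

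We need two basic facts. The first bounds the fluctuation of a stock by its mean.

**Lemma 1.** *Let $Z\ge0$ be continuous, piecewise linear and of period $C$. Suppose that $Z'\le\mu$ everywhere, or that $Z'\ge-\mu$ everywhere. Then the increments $\Delta_j$ of $Z$ over disjoint intervals of one cycle satisfy $\sum_j\Delta_j^2\le4\mu\int_0^CZ$.*

*Proof.* For $z,z'\ge0$ we have $(z-z')^2\le|z^2-z'^2|$. So the sum is at most the total variation of $Z^2$. This variation is twice the total increase of $Z^2$, and also twice its total decrease. One of these two is at most $2\mu\int_0^C Z$. ∎

In *orienteering*, we are given distances, a root and a budget. We seek a closed walk through the root, within budget, that visits as many points as possible. Let $\alpha$ be the ratio of a polynomial-time algorithm for this problem, for symmetric or asymmetric distances according to the instance. One can take $\alpha=3$ in the symmetric case [6] and $\alpha=O(\log n)$ in general [12, 16]. The preprint [17] gives a constant $\alpha$ in general. Our algorithms are deterministic apart from any randomness in this subroutine.

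**Lemma 2.** *For each $r$, a plan with $c(x)+H(x)=O(\sqrt\alpha)\,U_r$ can be found in polynomial time.*

*Proof.* Given prizes $\pi_i>0$ for $i\ne r$, we can maximize $\pi(g)/c_g$ within a factor $\alpha'=O(\alpha)$ as follows. Guess a budget between the cost of the best tour and twice that cost, and discard the products whose $D_i$ exceeds it. Let $\pi_{\max}$ be the largest remaining prize, so that the best tour collects at least $\pi_{\max}/2$. Replace each $i$ by $\lfloor4n\pi_i/\pi_{\max}\rfloor$ copies, which loses at most half of that tour's prize. Then call the orienteering algorithm.

Start with rate $1/D_i$ on each tour $(r,i)$. Repeat the following step $n$ times: find a tour $g$ as above for the prizes $\pi_i=a_i/f_i^2$, and raise its rate by $1/c_g$. Since $1/c_g\le1/D_i\le f_i$ for $i\in g\setminus r$, the step lowers $H=H(x)$ by at least $\pi(g)/(2c_g)$.

For any plan $x^*$, the Cauchy–Schwarz inequality gives
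$$\sum_g x_g^*\pi(g)=\sum_{i\ne r} a_if_i^*/f_i^2\ge H^2/H(x^*).$$
Hence the best ratio $\pi(g)/c_g$ is at least $H^2/(c(x^*)H(x^*))$, and so at least $4H^2/U_r^2$. Each step therefore raises $1/H$ by at least $2/(\alpha'U_r^2)$. At the end $c(x)\le2n$ and $H(x)\le\alpha'U_r^2/(2n)$. Scaling all rates to balance the two terms finishes the proof. ∎

## 3 Continuous Case

We first bound the cost of an arbitrary schedule from below. Let $y_i$ be its time average of $q_i/d_i$. Let $e_i$ be the fraction of the machine's total capacity that it leaves unused while set up for $i$.

**Lemma 3.** *Consider a Continuous schedule of cost $K$, and let $r$ minimize $y_r$. Then*
$$U_r\le8K\qquad\text{and}\qquad \tfrac12R_r+\beta_0\sum_{i\in J}e_i\sqrt{D_i}\le5K .$$

*Proof.* The holding cost is $\sum_i a_iy_i$, so $Wy_r\le K$. An interval of length $\ell$ without production of $i$ contributes at least $\ell^2/2$ to $\int q_i/d_i$.

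An *excursion* is a maximal interval in which the machine is not set up for $r$. Let $\ell$ be its length, and let $c$ be the cost of the tour obtained by shortcutting it. Let $b_i$ be its work on $i\in J_0$, so that $b(J_0)=\ell$. Write $\langle\cdot\rangle$ for the sum over the excursions of one cycle, divided by $C$. Then
$$\langle c\rangle\le K,\qquad\langle\ell^2\rangle\le2y_r,\qquad\langle b_i\rangle\le\rho_i,$$
and the last bound is an equality for $i\in J\setminus r$.

**Routing.** The excursions, each at rate $1/C$, form a plan. Suppose $i\neq r$ occurs in $N$ of them. These and the $N$ intervals between them cover the cycle, so $C^2/(2N)\le2C(y_r+y_i)$. Thus $1/f_i=C/N\le8y_i$, which gives $U_r\le8K$.

**Blocking.** Lemma 1 for $q_i/p_i$ gives $\langle(b_i-\rho_i\ell)^2\rangle\le4\rho_i^2y_i$. Hence $\langle b_i^2\rangle\le12\rho_i^2y_i$. Put $\tilde b_i=\min(b_i,6\rho_iy_i)$ for $i\in J$, and $\tilde b_0=b_0$. From $\min(b,z)\ge b-b^2/(4z)$ we get
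$$\langle\tilde b_i\rangle\ge\rho_i/2\qquad(i\in J\setminus r).\tag{1}$$

Next consider the stock $\sum_{i\notin I_\xi}q_i/p_i$. Its mean is $z(\xi)=\sum_{i\notin I_\xi}\rho_iy_i$, and $\int_0^\infty z(\xi)\,d\xi\le K$. Its slope is at most $\sigma=\sigma(\xi)$, and its increment over an excursion is $\sigma\ell-b(I_\xi)$. Lemma 1 therefore yields
$$\langle b(I_\xi)^2\rangle\le8\sigma z(\xi)+4\sigma^2y_r.$$
Since $\tilde b(J_0)\le b(I_\xi)+6z(\xi)$ and $\langle b(I_\xi)\rangle\le\sigma\le1$, it follows that
$$\langle\tilde b(J_0)\,\tilde b(I_\xi)\rangle\le\sigma\,\bigl(14z(\xi)+4y_r\bigr).$$
By Cauchy–Schwarz, $(\sum_i\beta_i\tilde b_i)^2\le\tilde b(J_0)\sum_i\beta_i^2\tilde b_i$. The definition of $\beta_i$ now gives
$$\Bigl\langle\Bigl(\sum_{i\in J_0}\beta_i\tilde b_i\Bigr)^2\Bigr\rangle\le W\langle\ell^2\rangle+\int_0^W\frac{\langle\tilde b(J_0)\tilde b(I_\xi)\rangle}{\sigma(\xi)}\,d\xi\le20K .$$
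A second application of Cauchy–Schwarz gives $\langle\sqrt c\,\sum_i\beta_i\tilde b_i\rangle\le\sqrt{20}\,K$. An excursion that visits $i$ has $c\ge D_i$. Together with (1), this proves the claim. ∎

The converse is the main step. It allows rational production rates $p_i\le B$, which Section 5 will need.

**Lemma 4.** *Let $x$ be a plan with depot $r$, and let $V=c(x)+H(x)+R_r$. There is a Continuous schedule of integer length and cost $O(V)$ in which the machine always either produces at full rate or idles at $r$. It can be computed in time polynomial in $n$, $B$, $V$ and the encoding length of $x$ and the loads.*

The proof is in Appendix A. It cuts the tours into short trips and builds the schedule backwards in time, using cheap products to absorb the fluctuations in the stock of expensive ones. Feasibility reduces to two families of aggregate constraints, each with at most one constraint per dyadic time scale. Near the boundary of a constraint, trips carry smaller lots and are made more often. The extra switching costs can then be summed over the time scales at a constant loss.

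For the plan of Lemma 2, $V$ is polynomial in $n$ and $B$. Trying every depot, we obtain the following from Lemmas 2–4.

**Theorem 1.** *We have $\mathrm{OPT}_C=\Theta\bigl(\min_r(U_r+R_r)\bigr)$. This value can be approximated within $O(\sqrt\alpha)$ in polynomial time. A Continuous schedule of cost $O(\sqrt\alpha)\,\mathrm{OPT}_C$ can be constructed in time polynomial in $n$ and $B$.*

## 4 Fixed Case

Up to a constant factor, the price of full slots is that of holding one slot's output of every product.

**Theorem 2.** *We have $\mathrm{OPT}_F=\Theta\bigl(\mathrm{OPT}_C+\sum_ih_ip_i\bigr)$. This value can be approximated within $O(\sqrt\alpha)$ in polynomial time. A Fixed schedule of cost $O(\sqrt\alpha)\,\mathrm{OPT}_F$ can be constructed in time polynomial in $n$, $B$ and $L$.*

We begin by rounding the lengths of the phases.

**Lemma 5.** *Consider a sequence of phases labelled by elements of $J_0$, in which each label has integer total length. Let $X_i(t)$ be the time spent on label $i$ up to time $t$. In polynomial time, the lengths can be replaced by nonnegative integers so that all totals are preserved and every $X_i(t)$ changes by at most 2.*

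*Proof.* The initial segments of the sequence form a laminar family. The initial segments of the subsequences with a single label form a second one. The incidence matrix of a union of two laminar families is totally unimodular [14]. So linear programming finds nonnegative integer lengths for which the length of each such segment is the floor or the ceiling of its old value.

If $t_0,t_1,\dots$ are the phase boundaries, then
$$X_i(t)=\min_j\bigl(X_i(t_j)+\max(0,t-t_j)\bigr).$$
Both $t_j$ and $X_i(t_j)$ change by at most 1. ∎

*Proof of Theorem 2.* For the lower bound we use the single-product argument of [8]. Let $\gamma=\gcd(p_i,d_i)$. Since $d_i<p_i$, we have $\gamma\le p_i/2$. In a Fixed schedule, $q_i(t)\equiv q_i(0)-td_i\pmod{p_i}$ at integer times. These residues run equally often through $p_i/\gamma$ values spaced $\gamma$ apart. So the mean stock is at least $(p_i-\gamma)/2\ge p_i/4$, and $\mathrm{OPT}_F\ge\frac14\sum_iw_i$. Also $\mathrm{OPT}_F\ge\mathrm{OPT}_C$.

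For the upper bound, repeat the schedule of Lemma 4 $L$ times, label its idle phases by $0$, and apply Lemma 5. Add two units of work to each initial stock. The result is a feasible Fixed schedule in which each stock has grown by at most four units of work. Deleting phases of length zero does not raise the switching cost. So the cost grows by at most $4\sum_iw_i$. ∎

## 5 Discrete Case

In the Discrete case, a product can be visited more often by leaving part of its slots empty. This wastes capacity and blocks other products. Put $\psi_r=a_r/\bigl((\rho_r+\rho_0)(1-\rho_r)\bigr)$ and
$$E_r=\min\Bigl\{\sum_{i\in J\setminus r}\Bigl(\frac{a_i}{\rho_i+e_i}+\psi_r(\rho_i+e_i)+\beta_0e_i\sqrt{D_i}\Bigr)\;:\;e\ge0,\ e(J\setminus r)\le\rho_0\Bigr\}.$$
This is a separable convex program, so it can be solved within a factor 2 in polynomial time.

**Lemma 6.** *For a Discrete schedule of cost $K$, the depot of Lemma 3 satisfies $E_r\le25K$.*

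*Proof.* Use the $e_i$ of the schedule, so that $k_i=\rho_i+e_i$ is the fraction of slots set up for $i$. By Lemma 3, the third terms of the objective sum to at most $5K$.

The slots not set up for $i$ form at most $k_iC$ intervals. Hence $y_i\ge(1-k_i)^2/(2k_i)$, which is at least $1/(8k_i)$ if $k_i\le\frac12$. If $i\ne r$ and $k_i>\frac12$, then $k_r<\frac12$ and so $y_i\ge y_r\ge\frac14\ge1/(8k_i)$. Thus the first terms sum to at most $8K$.

The second terms sum to $\psi_rk$, where $k=1-k_r\le1-\rho_r$. If $\rho_r+\rho_0\le\frac12$, then $k_r\le\rho_r+\rho_0\le\frac12$ and $\psi_rk\le a_r/k_r\le8a_ry_r$.

Otherwise, apply Lemma 1 to $q_r/p_r$ and the slots not set up for $r$. This gives $k\rho_r\le4(1-\rho_r)y_r$. Each such slot also contributes at least $\frac12$ to $\int q_r/d_r$, so $k\le2y_r$. Therefore
$$\frac{k}{1-\rho_r}=k+\frac{k\rho_r}{1-\rho_r}\le6y_r,$$
and $\psi_rk\le12a_ry_r\le12K$. ∎

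**Lemma 7.** *From a plan $x$ with depot $r$, one can construct a Discrete schedule of cost $O\bigl(c(x)+H(x)+R_r+E_r\bigr)$.*

*Proof.* Take a near-optimal $e$ and round its entries down to multiples of $1/L$. As $\rho_i\ge1/L$, the objective remains $O(E_r)$. Lower the production rates to $p_i'=d_i/\rho_i'$, where
$$\rho_r'=\rho_r+\rho_0/4,\qquad\rho_i'=\max(\rho_i,e_i/4)\quad(i\in J\setminus r).$$
The $a_i$ do not change. We have $w_i'\le w_i$ and $\rho_0'\ge\rho_0/2$, so $\sigma'\ge\sigma/2$. Consequently $\beta_i'\le\sqrt2\beta_i$ when $\rho_i'=\rho_i$, and $\beta_i'\le\sqrt2\beta_0$ otherwise. Since $D_r=0$, it follows that $R_r'=O(R_r+E_r)$.

Apply Lemma 4 to the new rates, repeat the cycle $4L$ times, and round it as in Theorem 2. For $i\ne r$, the extra holding cost is at most $4w_i'\le20a_i/(\rho_i+e_i)$. These amounts sum to $O(E_r)$.

The depot needs a better bound. Keep the machine set up for $r$ in all slots labelled $r$ or $0$. This is free, because the Continuous schedule idles only at $r$. Produce $r$ in these slots as late as possible, at rate at most $p_r'$.

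Let $\chi_t=0$ if slot $t$ is one of these slots, and $\chi_t=1$ otherwise. The mean of $\chi_t$ is $k'=\rho'(J\setminus r)$. In units of $p_r'$, the stock at integer time $t$ is
$$Z(t)=\max_{t'\ge t}\ \sum_{j=t+1}^{t'}\bigl(\chi_j-(1-\rho_r')\bigr).$$
This is the least feasible stock, so it exceeds the Continuous stock by at most 4.

If $Z(t-1)>0$, then $Z(t-1)-Z(t)=\chi_t-(1-\rho_r')$. Otherwise this difference is at most 0. Summing over the cycle shows that $Z$ is positive at no more than a fraction $k'/(1-\rho_r')$ of the integer times. The Continuous stock changes by at most 1 within a slot. So the extra holding cost of $r$ is at most
$$\frac{5w_r'k'}{1-\rho_r'}\le27\psi_rk'=O(E_r).\qquad∎$$

Lemmas 2, 3, 6 and 7 together give the last theorem.

**Theorem 3.** *We have $\mathrm{OPT}_D=\Theta\bigl(\min_r(U_r+R_r+E_r)\bigr)$. This value can be approximated within $O(\sqrt\alpha)$ in polynomial time. A Discrete schedule of cost $O(\sqrt\alpha)\,\mathrm{OPT}_D$ can be constructed in time polynomial in $n$, $B$ and $L$.*

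## Appendix A. Continuous Case (Proof for Lemma 4)

**Lemma 4.** *Let $x$ be a plan with depot $r$, and let $V=c(x)+H(x)+R_r$. There is a Continuous schedule of integer length and cost $O(V)$ in which the machine always either produces at full rate or idles at $r$. It can be computed in time polynomial in $n$, $B$, $V$ and the encoding length of $x$ and the loads.*

*Proof.* Put $T_i=1/f_i$ for $i\in J\setminus r$, so that $\sum_ia_iT_i\le V$. Let $\eta=2^{-16}$.

**Trips.** A *trip* $g$ is a tour together with a rate $x_g$ and lots $b_{g,i}\ge0$, measured in work, for its products other than $r$. In this proof, $\langle\cdot\rangle$ denotes the rate-weighted sum $\sum_gx_g(\cdot)$.

Give product $i$ the lot $\rho_iT_i$ on each tour that visits it. Let one unit of work on $i$ have *size* $\beta_i/\sqrt{D_i}$. Along each tour, cut the lots at points one unit of size apart, starting at a uniformly random offset. Join each piece to $r$, and give it the rate of its tour.

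A cut in the lot of $i$ adds cost $D_i$. The expected total increase, weighted by rates, is therefore $R_r$. We take the best offset for each tour, for which there are $O(n)$ candidates. Merging identical pieces leaves $O(n)$ trips per tour. They satisfy $\langle c\rangle\le V$ and $\sum_i\beta_ib_{g,i}\le\sqrt{c_g}$.

For $\theta>0$, let $c^*(\theta)$ be the least $c\ge0$ such that the trips costing more than $c$ have total rate at most $1/\theta$. This function is nondecreasing. If $\phi(c)$ denotes that total rate, then
$$\sum_{k\in\mathbb Z}\frac{c^*(2^k)}{2^k}=\int_0^\infty\sum_{k:\,2^{-k}<\phi(c)}2^{-k}\,dc\le2\int_0^\infty\phi(c)\,dc\le2V.\tag{2}$$

Set the lot of $i$ to zero on all trips costing more than $c^*(2T_i)$. These trips carry at most half of the load of $i$. Restore the load by scaling up the other lots of $i$ by a factor of at most 2. We now have
$$\langle b_i\rangle=\rho_i,\qquad b_{g,i}\le2\rho_iT_i,\qquad\langle c\rangle\le V,\qquad\Bigl\langle\Bigl(\sum_i\beta_ib_i\Bigr)^2\Bigr\rangle\le4V.\tag{3}$$

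**Groups and classes.** For $i\in J\setminus r$, let $\theta_i$ be the least power of two with $\theta_i\ge4T_i/\eta$. Then $\sum_ia_i\theta_i=O(V)$. The products with a common value $\theta_i=\theta_G$ form a *group* $G$. A trip with a positive lot in $G$ costs at most $c^*(\theta_G)$.

Lay out $J_0$ on $[0,1]$ in order of nondecreasing $w_i$, giving $i$ an interval of length $\rho_i$. Let $\lambda_m=4^{-m}$, and let $M$ be least with $2\lambda_M<1/B$. *Class* $m$ is the interval $(\lambda_{m+1},\lambda_m]$ for $0\le m<M$, and class $M$ is $[0,\lambda_M]$. Let $\mu_m\ge\frac34\lambda_m$ be the length of class $m$, and let $\rho_{i,m}$ be the length of its overlap with product $i$.

Let $\omega_m$ be the average of $w$ over $[0,\lambda_m]$, and put $\omega_{-1}=W$. Then $W=\omega_0\ge\omega_1\ge\cdots$, and $\xi<\omega_m$ implies $\sigma(\xi)\le\lambda_m$.

Let $O_\xi$ be the union of the groups with $a(G)\le\xi\rho(G)/2$. By Markov's inequality, at least half of the load of such a group lies in $I_\xi$. So $\rho(O_\xi)\le2\sigma(\xi)$. Define the nested sets $X_0=J\setminus r$ and $X_m=O_{\omega_{m-1}/2}$ for $1\le m\le M+1$. Then
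$$\rho(X_m)\le8\lambda_m,\qquad\text{and}\qquad\omega_m\rho(G)\le4a(G)\ \text{ for }G\subseteq X_m\setminus X_{m+1}.\tag{4}$$
Every product in $J$ has load at least $1/B$, so $X_{M+1}$ is empty.

Put $Q_m=\langle b(X_m)^2\rangle$. We claim that
$$\sum_{m=0}^M\omega_{m-1}Q_m/\lambda_m=O(V).\tag{5}$$
The term $m=0$ is at most $4V$ by (3), because $\beta_i^2\ge W$. For $m\ge1$ and $\omega_{m-1}/2<\xi<\omega_{m-1}$, we have $X_m\subseteq O_\xi$ and $\lambda_m\ge\sigma(\xi)/4$. So the other terms sum to at most
$$2\int_0^W\langle b(O_\xi)^2\rangle\sum_{m:\,\lambda_m\ge\sigma(\xi)/4}\frac1{\lambda_m}\,d\xi\le11\int_0^W\frac{\langle b(O_\xi)^2\rangle}{\sigma(\xi)}\,d\xi .$$
By the bound on the lots in (3),
$$b(O_\xi)^2\le2b(I_\xi)^2+4b(O_\xi)\sum_{i\ne r:\,w_i>\xi}\rho_iT_i .$$
For the first summand, use (3) and
$$\int_0^W\frac{b(I_\xi)^2}{\sigma(\xi)}\,d\xi\le\sum_{i,j}b_ib_j\min(\beta_i^2,\beta_j^2)\le\Bigl(\sum_i\beta_ib_i\Bigr)^2.$$
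Since $\langle b(O_\xi)\rangle\le2\sigma(\xi)$, the second summand contributes at most $8\sum_ia_iT_i$ to the integral. This proves (5).

Choose powers of two $\tau_0<\tau_1<\dots<\tau_M$, each as small as possible subject to $\tau_m\ge2^{10}Q_m/\lambda_m^2$. Put $z_m=\lambda_m\tau_m$. Then $z_m\le2^{11}\sum_{l\le m}2^{l-m}Q_l/\lambda_l$, so (5) gives
$$\sum_{m=0}^M\omega_{m-1}z_m=O(V).\tag{6}$$

**The process.** We generate the schedule backwards in time. Accordingly, each trip lists its products in reverse order. The state consists of a virtual time $\nu$, a clock $\Phi_m$ for each class, and a lag $\delta_i$ for each $i\in J\setminus r$. All start at zero, and we put $\delta_r=\delta_0=0$. The work listed so far for $i\in J_0$ will always equal $\sum_m\rho_{i,m}\Phi_m-\rho_i\delta_i$. Define
$$P_m=\sum_{l\ge m}\mu_l(\Phi_l-\nu)-\sum_{i\in X_m}\rho_i\delta_i .$$
The total length listed so far is then $t=\nu+P_0$.

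The state determines speeds. Let $u_m=\frac12$ if $P_m\ge0$, and $u_m=\frac32$ otherwise. Put $\bar u_i=\sum_m\rho_{i,m}u_m/\rho_i$. For $i\in J\setminus r$, let
$$v_i=\begin{cases}\bar u_i+\frac1{128}&\text{if }\delta_i\ge0,\\[2pt] \bar u_i-\frac1{128}&\text{if }-9\theta_i\le\delta_i<0,\\[2pt] 0&\text{if }\delta_i<-9\theta_i.\end{cases}$$
Let $\varepsilon=\frac\eta2\min(\tau_0,\min_i\theta_i)$. There are two kinds of *moves*, each made with a step $\varphi\in(0,1]$.

- *Trip $g$* runs its tour and does work $\varphi v_ib_{g,i}$ on each $i$, at full rate. It lowers $\delta_i$ by $\varphi v_ib_{g,i}/\rho_i$. It is charged the full switching cost $c_g$.
- The *tick* raises $\nu$ by $\varphi\varepsilon$, each $\Phi_m$ by $\varphi\varepsilon u_m$, and each $\delta_i$ with $i\in J\setminus r$ by $\varphi\varepsilon\bar u_i$. The machine stays at $r$. It does work $\varphi\varepsilon\rho_r\bar u_r$ on $r$ and idles for time $\varphi\varepsilon\rho_0\bar u_0$.

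From now on, $\langle\cdot\rangle$ includes the tick, with rate $1/\varepsilon$ and switching cost 0. Let $\Delta$ denote the change caused by a move with step 1. Then $\langle\Delta\nu\rangle=1$ and
$$\langle\Delta\delta_i\rangle=\bar u_i-v_i,\qquad\langle|\Delta\delta_i|\rangle\le4,\qquad|\Delta\delta_i|\le\eta\theta_i.\tag{7}$$

**Constraints.** For $i\in G$ put $\pi_i=\frac12\bigl(\rho_i/\rho(G)+a_i/a(G)\bigr)$. Each group and each class has a *slack*:
$$Y_G=4-\sum_{i\in G}\pi_i\cosh(\delta_i/\theta_G),\qquad Y_m=1+P_m/z_m .$$
Initially all slacks are positive, and we will keep them so. Positivity of $Y_G$ implies
$$\sum_{i\in G}\rho_i|\delta_i|\le8\rho(G)\theta_G,\qquad\sum_{i\in G}a_i|\delta_i|\le8a(G)\theta_G.\tag{8}$$
It also implies that the products of $G$ with $v_i=0$ have load at most $8\rho(G)/\cosh9<\rho(G)/500$. Hence $\sum_{i\in G}\rho_i|\bar u_i-v_i|\le\rho(G)/64$.

Now consider $\langle\Delta P_m\rangle$. The clock $\Phi_m$ contributes $-\mu_m/2$ if $P_m\ge0$, and $\mu_m/2$ otherwise, where $\mu_m/2\ge3\lambda_m/8$. The clocks with $l>m$ contribute at most $\lambda_m/8$ in absolute value. By (4), so do the lags. Thus
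$$\langle\Delta P_m\rangle\le-\lambda_m/8\ \text{ if }P_m\ge0,\qquad\langle\Delta P_m\rangle\ge\lambda_m/8\ \text{ if }P_m<0.\tag{9}$$

Index all slacks by $j$. Give slack $j$ the time scale $\vartheta_j=\theta_G$ or $\vartheta_j=\tau_m$, as appropriate.

*Claim.* In a state with positive slacks, there are numbers $\gamma_{j,g}$ and $A_{j,g}\ge|\gamma_{j,g}|$ with the following properties.

(a) Move $g$ with step $\varphi$ changes $Y_j$ by at least $\varphi(\gamma_{j,g}-\eta A_{j,g})$.

(b) $\langle A_j\rangle\le33/\vartheta_j$, and $A_{j,g}=0$ if $c_g>c^*(\vartheta_j)$.

(c) If $Y_j<1$, then $\langle\gamma_j\rangle\ge1/(64\vartheta_j)$.

For a group $G$, write $\theta=\theta_G$ and take
$$\gamma=-\sum_{i\in G}\pi_i\sinh(\delta_i/\theta)\frac{\Delta\delta_i}{\theta},\qquad A=\sum_{i\in G}\pi_i\cosh(\delta_i/\theta)\frac{|\Delta\delta_i|}{\theta}.$$
For $|k|\le1$ we have $\cosh(y+k)\le\cosh y+k\sinh y+k^2\cosh y$. With (7), this gives (a). By (7) we also have $\langle A\rangle\le16/\theta$. Trips costing more than $c^*(\theta)$ have no lots in $G$, so (b) holds. Finally, the choice of $v_i$ and $|\sinh y|\ge\cosh y-1$ give
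$$\langle\gamma\rangle\ge\frac1{128\,\theta}\sum_{i\in G}\pi_i|\sinh(\delta_i/\theta)|\ge\frac{3-Y_G}{128\,\theta},$$
which implies (c).

For a class $m$, take $\gamma=0$ for the trips costing more than $c^*(\tau_m)$. Take $\gamma=\Delta P_m/z_m$ for all other moves, and let $A=|\gamma|$. Trips never lower $P_m$, so (a) holds. By (4) and (7), $\langle|\Delta P_m|\rangle\le\lambda_m/2+32\lambda_m$, which gives (b).

The omitted trips have total rate at most $1/\tau_m$. By Cauchy–Schwarz, they contribute at most $2\sqrt{Q_m/\tau_m}\le\lambda_m/16$ to $\langle\Delta P_m\rangle$. So (c) follows from (9), and the claim is proved.

For each move $g$, let its step $\varphi_g$ be a power of two between $\frac14$ and $1$ times
$$\min\bigl(1,\ \min_j\eta Y_j/A_{j,g}\bigr).$$
By (a), such a move lowers $Y_j$ by at most $2\eta Y_j$. So the slacks stay positive, whichever move is chosen.

**Stocks.** Put $F_m=8\sum_{G\subseteq X_m\setminus X_{m+1}}\rho(G)\theta_G$. By (4), $\sum_m\omega_mF_m=O(V)$. With $P_{M+1}=z_{M+1}=0$, the definition of $P_m$ and (8) give
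$$\bigl|\mu_m(\Phi_m-\nu)-(P_m-P_{m+1})\bigr|\le F_m.\tag{10}$$
The difference $\Phi_m-\nu$ grows only in ticks that start with $P_m<0$, and then by at most $\varepsilon$. Since $P_{m+1}\ge-z_{m+1}$, we always have
$$\Phi_m-\nu\le(z_{m+1}+F_m)/\mu_m+\varepsilon .$$
We also have $P_0\ge-z_0$. Moreover $\delta_i\ge-10\theta_i$, because $\delta_i$ is not lowered once it is below $-9\theta_i$.

For $i\in J_0$, with $\theta_r=\theta_0=0$, define
$$Z_i^0=\rho_i(z_0+11\theta_i+3\varepsilon)+\sum_m\rho_{i,m}\frac{z_{m+1}+F_m}{\mu_m}.$$
Let $Z_i$ be $Z_i^0+\rho_it$ minus the work listed so far for $i$. As time runs backwards, this is exactly how the stock of $i$, measured in work, evolves from $Z_i^0$. Between moves,
$$Z_i=Z_i^0+\rho_iP_0-\sum_m\rho_{i,m}(\Phi_m-\nu)+\rho_i\delta_i\ \ge\ \rho_i(\theta_i+2\varepsilon).\tag{11}$$
The right-hand side bounds the work on $i$ in one move. So $Z_i\ge0$ at all times.

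**Costs.** Let $N$ be the number of slacks, and put $\kappa_j=c^*(\vartheta_j)+V\vartheta_j/N$. The $\theta_G$ are distinct powers of two, and so are the $\tau_m$. Hence (2) gives $\sum_j\kappa_j/\vartheta_j\le5V$. Define
$$\Lambda=\sum_m\omega_{m-1}|P_m|+\sum_j\frac{\kappa_j}{\vartheta_jY_j^2}.$$

We have $\sum_iw_i\rho_{i,m}\le\omega_m\lambda_m\le\frac43\omega_m\mu_m$. So (6), (8), (10) and the identity in (11) show that $\sum_iw_iZ_i=O(V+\Lambda)$ between moves.

Let $\varphi_g\ell_g$ be the duration of move $g$. Then $\langle\ell\rangle\le2$ and $W\langle\ell^2\rangle\le4W(Q_0+\varepsilon)=O(V)$. During a move, $\sum_i w_iZ_i$ grows at rate at most $W$. So the holding cost of the move is at most
$$\varphi_g\ell_g\,O(V+\Lambda)+\varphi_gW\ell_g^2.$$
For the switching cost, use $1/\varphi_g\le4+4\sum_jA_{j,g}/(\eta Y_j)$ and (b) to get
$$\langle c/\varphi\rangle\le4V+\frac{132}{\eta}\sum_j\frac{\kappa_j}{\vartheta_jY_j}=O(V+\Lambda).$$
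The total cost $\mathrm{cost}_g$ of a move therefore satisfies
$$\langle\mathrm{cost}/\varphi\rangle=O(V+\Lambda).\tag{12}$$

**The potential.** Let
$$\Psi=\sum_m\frac{\omega_{m-1}}{\lambda_m}P_m^2+\sum_j\frac{\kappa_j}{Y_j},$$
and mark the values after a move by a prime.

A trip has $|\Delta P_m|\le2b(X_m)$, and the tick has $|\Delta P_m|\le13\lambda_m\varepsilon$. So (9) gives
$$\bigl\langle(P_m'^2-P_m^2)/\varphi\bigr\rangle\le-\lambda_m|P_m|/4+4Q_m+169\lambda_m^2\varepsilon.$$

For a slack $Y$ with time scale $\vartheta$, put $k=\varphi(\gamma-\eta A)$. Then $Y'\ge Y+k$ and $|k|\le2\varphi A\le2\eta Y$. Consequently
$$\frac1{Y'}-\frac1Y\le\frac{-k+2k^2/Y}{Y^2}\le\varphi\,\frac{-\gamma+9\eta A}{Y^2}.$$
By (b) and (c), $\langle-\gamma+9\eta A\rangle$ is always at most $34/\vartheta$, and it is at most $-1/(128\vartheta)$ if $Y<1$. In both cases,
$$\Bigl\langle\Bigl(\frac1{Y'}-\frac1Y\Bigr)\Big/\varphi\Bigr\rangle\le\frac{35}{\vartheta}-\frac1{128\,\vartheta Y^2}.$$

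Add these bounds with the weights in $\Psi$. By (5), (6) and $\varepsilon\le\tau_m$, we obtain
$$\langle(\Psi'-\Psi)/\varphi\rangle\le O(V)-\Lambda/128.\tag{13}$$
Recall that $\langle(\nu'-\nu)/\varphi\rangle=1$. By (12) and (13), there are absolute constants $C_1,C_2>0$ with
$$\Bigl\langle\bigl(\mathrm{cost}+C_1(\Psi'-\Psi)-C_2V(\nu'-\nu)\bigr)\big/\varphi\Bigr\rangle\le-V.\tag{14}$$
So some move always satisfies
$$\mathrm{cost}+C_1(\Psi'-\Psi)\le C_2V(\nu'-\nu).$$
We make such moves until $\nu$ reaches a value $\nu^*$, chosen below. If $\Psi^0$ is the initial potential, then at all times
$$\text{total cost so far}+C_1\Psi\le C_1\Psi^0+C_2V\nu.\tag{15}$$
The process terminates. Each trip is charged at least 1, so (15) bounds the number of trips. It also bounds each $Y_j\ge\kappa_j/\Psi$ from below, and hence the progress made by each tick.

**Closing the cycle.** Let $t$ be the length listed when the process stops. Let $C$ be the least integer with $C-t\ge\max_{i\in J_0}Z_i^0/\rho_i$. The work still needed to bring the total of $i$ to $\rho_iC$ is
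$$\rho_i(C-t)+Z_i-Z_i^0\ge0,$$
and these amounts sum to $C-t$.

Do this work in identical rounds of length at most $\varepsilon/B$. Each round is a tour through all products, with its idle time spent at $r$. Between rounds, the vector $Z$ lies on the segment from its current value to $Z^0$. Both ends satisfy the inequality in (11), so the stocks of the products in $J$ remain nonnegative during the rounds.

Reading the whole list in reverse gives a feasible cyclic schedule, whose stock at time $t'$ is $q_i(t')=p_iZ_i(C-t')$.

The sum $\sum_{i\in J_0}Z_i$ is constant, so the cost of the closing rounds has a bound $K_0$ that does not depend on $\nu^*$. Also $C\ge\nu-z_0$. Take
$$\nu^*=2z_0+(C_1\Psi^0+K_0)/V.$$
By (15), the schedule then has cost $O(V)$.

**Running time.** We have $V\ge1$ and $1/V\le T_i\le V$. The trips have total rate at most $V$, so $Q_0\ge1/(B^2V)$. Also $1/\lambda_M\le8B$. It follows that $\vartheta_j$, $z_m$, $\kappa_j$, $\varepsilon$ and their reciprocals are bounded by polynomials in $n$, $B$ and $V$. The same then holds for $\Psi^0$, $K_0$, $\nu^*$ and the number of rounds. By the termination argument, it holds for the number of moves.

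The sizes $\beta_i/\sqrt{D_i}$ and the value $V$ may be rounded up to rationals at a constant loss. Steps are powers of two, so the state keeps polynomial encoding length. The freedom in the choice of $\varphi_g$ and the margin $-V$ in (14) allow the hyperbolic functions to be evaluated to polynomially many bits. Each move is therefore found in polynomial time. ∎
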